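# More Edits, More Critical: A Sharp First-Moment Threshold for Lifelong Normalization on Isotropic Least-Squares Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Normalization (LN) centers and whitens value gradients with statistics accumulated over all earlier edits. Ma et al. (2026) analyze it under an assumed decay of distribution drift and argue that LN helps sustain this decay. We analyze the closed loop without that assumption. Our setting is one linear layer with noiseless squared loss, keys uniform on a sphere in $\mathbb R^k$ with $k\ge3$, and batches of at least two edits.

The outcome is decided by the eigenvalue floor $f$ used in whitening, through an explicit critical value $f_*$. If $f>f_*$, the total loss is almost surely finite. If $f<f_*$, the long-run average loss is almost surely at least $f_*/2$, after any warm-up that does not end exactly at the target. The value $f_*$ is set by a **first moment** of the random update matrix, and it differs from both the mean-square and the Lyapunov-exponent thresholds.

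For diagonal LN, and for full whitening with one output, we also describe the phase $f<f_*$. Each running variance has lower limit exactly $f_*$. Update sizes follow **Zipf's law**: for $|\alpha|<1/2$, the number of the first $T$ updates that exceed $T^\alpha$ is $T^{1/2-\alpha+o(1)}$.

## 1 Introduction

A lifelong editor writes a long sequence of changes into a model's weights. Several editors that survive long sequences, including UltraEdit (Gu et al., 2025) and StableEdit (Ma et al., 2026), normalize each gradient with running statistics before solving a ridge regression.

Ma et al. explain their success by a feedback loop. Accurate statistics give controlled updates, controlled updates move the gradient distribution little, and a slowly moving distribution is easy to estimate. Their theorems leave one link open, because tracking assumes summable drift while the update bound supplies only bounded drift. This raises the following question.

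> **Q1.** *When the only drift is the drift that LN creates, how far does its stability extend, and what happens beyond that point?*

We answer Q1 on a favorable stream. The loss is quadratic, one matrix satisfies every edit, and keys are uniform on a sphere, so the true gradient mean is always zero. Under these conditions (Assumption 1), we obtain three results.

- **A sharp threshold.** With full whitening in any output dimension, LN converges above a critical eigenvalue floor and has positive average loss below it (Theorem 3).
- **Its cause.** The centering error tends to zero on both sides of the threshold. Nevertheless, removing it strictly enlarges the stable range (Propositions 2 and 4).
- **The unstable phase.** Diagonal LN drives its effective step exactly to the threshold, and its updates follow a power law of index one (Theorem 5).

## 2 Preliminaries

### 2.1 Lifelong Model Editing

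We edit one matrix, $W_t=W_{t-1}+\Delta_t\in\mathbb R^{d\times k}$. Step $t$ brings $n$ edits. Their keys are the columns of $H_t\in\mathbb R^{k\times n}$. Their value gradients $v_t^i$, the gradients of the loss in the layer's output at $W_{t-1}$, are the columns of $V_t\in\mathbb R^{d\times n}$. We write $\bar v_t$ for the batch mean, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 2.2 Lifelong Normalization

The running statistics of Ma et al. are

$$m_t=m_{t-1}+\tfrac1t(\bar v_t-m_{t-1}),\qquad \hat\Sigma_t=\Psi_t/\nu_t,\qquad \nu_t=nt-d-1,$$

$$\Psi_t=\Psi_{t-1}+\sum_i(v_t^i-\bar v_t)(v_t^i-\bar v_t)^\top+n\big(1-\tfrac1t\big)(\bar v_t-m_{t-1})(\bar v_t-m_{t-1})^\top .$$

Their Algorithm 1 floors the eigenvalues of $\hat\Sigma_t$ before whitening. With floor $f>0$, learning rate $\gamma>0$ and ridge $\lambda>0$, the update is

$$\Delta_t=-P_t(V_t-m_t\mathbf 1^\top)H_t^\top(H_tH_t^\top+\lambda I)^{-1},\qquad P_t=k\gamma\,\max(\hat\Sigma_t,f)^{-1/2}.\tag{1}$$

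The maximum acts on eigenvalues. The factor $k$ is their weight $\|\tilde h\|^2$ for the keys below, standardized by population moments. Dropping this weight only rescales $\gamma$. The eigenvalues of $P_t$ are the *effective steps*, and they are at most $\bar\eta:=k\gamma/\sqrt f$.

We call (1) *full whitening*. *Diagonal LN* uses only the diagonal of $\hat\Sigma_t$. A warm-up ends at a step $t_0$ with $\nu_{t_0}>0$ and leaves an arbitrary fixed state $(W_{t_0},m_{t_0},\Psi_{t_0})$ with $\Psi_{t_0}\succ0$. Sums and counts run over later steps.

## 3 Analysis of the Closed Loop

### 3.1 The Edit Stream and Its Running Statistics

**Assumption 1 (Isotropic realizable stream).**

(a) Keys are i.i.d. uniform on the unit sphere of $\mathbb R^k$, with $k\ge3$ and $n\ge2$.

(b) The loss of key $h$ is $\frac12\|Wh-W^*h\|^2$ for a fixed $W^*$.

(c) $W_{t_0}-W^*\ne0$. For diagonal LN, each row of this matrix is nonzero.

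Put $E_t=W_t-W^*$. The true gradient moments are $\mu_t=0$ and $\Sigma_t=E_{t-1}E_{t-1}^\top/k$. For a batch $H$, let

$$A=(HH^\top+\lambda I)^{-1}HH^\top,\qquad b=(HH^\top+\lambda I)^{-1}H\mathbf 1 .$$

Then (1) becomes

$$E_t=E_{t-1}-P_tE_{t-1}A_t+P_tm_tb_t^\top .\tag{2}$$

The last term is the bias component $\Delta_t^{\rm bias}$ of Ma et al. Pathwise forms of their mean-tracking, bias-decay and bounded-norm conclusions hold for every floor.

**Proposition 2 (Bias decay and bounded energy).** *Under Assumption 1, for every $f>0$, almost surely*

$$\|m_t-\mu_t\|+\|\Delta_t^{\rm bias}\|=O\big(\sqrt{\log t/t}\big),\qquad \frac1T\sum_{t\le T}\|\Delta_t\|^2=O(1).$$

The proof is in Appendix A. As the next theorem shows, these properties do not decide whether the editor converges.

### 3.2 The First-Moment Threshold

For an effective step $\eta>0$, define

$$\rho_\eta=\|e_1^\top(I-\eta A)\|,\qquad M(\eta,p)=\mathbb E\rho_\eta^{\,p}.$$

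For $p\ge1$, the function $M(\cdot,p)$ is convex, starts at $1$ with negative slope, and tends to infinity. It therefore equals $1$ at a unique $\eta_p>0$. The mean-square threshold is $\eta_2=2\,\mathbb E\operatorname{tr}A/\mathbb E\operatorname{tr}A^2$. The Lyapunov-exponent threshold is $\eta_0=\inf\{\eta>0:\mathbb E\log\rho_\eta\ge0\}$.

The variable $\rho_\eta$ is not constant (Lemma A.1). Jensen's inequality thus gives $M(\eta_2,1)<1$, and $M(\eta,1/2)<1$ on $(0,\eta_1]$. By continuity,

$$\eta_2<\eta_1<\eta_0 .$$

Define the critical floor and the average loss by

$$f_*=(k\gamma/\eta_1)^2,\qquad \bar\ell_T=\frac1{2nT}\sum_{t\le T}\|V_t\|^2 .$$

**Theorem 3 (Sharp stability threshold).** *Under Assumption 1, with full whitening and any $d\ge1$, the following hold almost surely.*

(a) ***Stable phase.** If $f>f_*$, then $\sum_t\|E_t\|^2<\infty$. Moreover, $\|E_t\|\le t^{1/p-1+o(1)}$ for every $p>1$ with $M(\bar\eta,p)<1$.*

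(b) ***Unstable phase.** If $f<f_*$, then*

$$\liminf_{t\to\infty}\lambda_{\min}(\hat\Sigma_t)\ \le\ f_*\ \le\ \liminf_{t\to\infty}\lambda_{\max}(\hat\Sigma_t).$$

*In particular, $\liminf_T\bar\ell_T\ge f_*/2$, and $W_t$ does not converge to $W^*$.*

To isolate the cause, give the editor the true mean. That is, set $m_t\equiv0$ and $\Psi_t=\Psi_{t-1}+V_tV_t^\top$.

**Proposition 4 (Exact centering).** *Under Assumption 1, if $\bar\eta<\eta_0$, this editor almost surely converges to $W^*$ exponentially fast.*

So for $\eta_1<\bar\eta<\eta_0$, a centering error that tends to zero turns exponential convergence into permanent loss.

A heuristic explains the first moment. Suppose $M(\eta,\kappa)=1$ with $\kappa>0$. In $t$ steps, random products amplify some input by about $t^{1/\kappa}$. The input in (2) is of order $S/t$, where $S$ is the sum of past gradients, and the resulting burst is added back to $S$. The gain around the loop is therefore $t^{1/\kappa-1}$, which diverges when $\kappa<1$.

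The difficulty is that bursts have random signs and can cancel $S$. Lemma B.2 shows that reinforcement wins, ultimately because $\cos(\pi\kappa/2)>0$ for $0\le\kappa<1$. The proofs are in Appendices B.1–B.3.

### 3.3 Self-Tuning and Zipf's Law

For $d=1$, the two bounds in Theorem 3(b) meet. This determines the distribution of update sizes.

**Theorem 5 (The unstable phase).** *Under Assumption 1, let $f<f_*$. Use diagonal LN with any $d$, or full whitening with $d=1$. Almost surely:*

(a) ***Exact edge.** $\liminf_t(\hat\Sigma_t)_{jj}=f_*$ for each $j$. Equivalently, each effective step has upper limit $\eta_1$.*

(b) ***Zipf's law.** For every $\alpha\in(-\frac12,\frac12)$,*

$$\#\{t\le T:\|\Delta_t\|>T^\alpha\}=T^{1/2-\alpha+o(1)}.$$

*The same holds with $E_t$ in place of $\Delta_t$.*

Most updates thus shrink at least as fast as $T^{-1/2+o(1)}$, while the largest grow like $T^{1/2+o(1)}$. The exponents do not depend on the learning rate, ridge, dimensions or warm-up. The proof is in Appendix B.4.

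## 4 Where the Loop Closes

**A large floor justifies the drift assumption.** If $f>(k\gamma/\eta_2)^2$, Theorem 3(a) applies with some $p>2$ and gives $\|\Sigma_t\|=O(t^{-1-\epsilon})$. Assumption 3.4 of Ma et al. then holds along almost every path, with a random constant. Convergence continues down to $f_*$.

**Below $f_*$ the loop breaks.** Take $d=1$ and apply Theorem 5.

- The true variance $\Sigma_t$ is unbounded, so its drift is not summable.
- On all but $T^{3/4+o(1)}$ of the first $T$ steps, $\Sigma_t\le T^{-1/2}$. Meanwhile $\hat\Sigma_t\ge f_*-o(1)$, so covariance tracking fails.
- For every $p>2$, the average of $\|\Delta_t\|^p$ is at least $T^{p/2-1-o(1)}$. The second moment is the highest that stays bounded on average.

**Bounded gradients do not restore convergence.** Suppose $k>n$ and $f<f_*$. Use any loss that equals the squared loss for small residuals, such as the Huber loss. An update leaves $E_{t-1}$ unchanged on the orthogonal complement of the keys, so $E_t\neq0$ almost surely for all $t$. A path converging to $W^*$ would follow the squared-loss dynamics from some step on. Theorem 3(b), applied from each possible starting step, gives this event probability zero.

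**Scope.** The squared loss violates the uniform gradient and spectral bounds in Assumption 3.1 of Ma et al. Our results therefore limit extensions of their conditional theorems and do not contradict them. We run no experiments and do not estimate when the asymptotic behavior begins, so we make no prediction for their language-model benchmarks.

## 5 Related Work

**Lifelong editing.** The closest work is Ma et al. (2026), whose algorithm and bias decomposition we use. Liu et al. (2026) derive exponential weight growth for locate-and-edit methods under empirical scaling assumptions. That feedback does not involve running statistics. We know of no earlier closed-loop threshold for LN.

**Stability of stochastic and adaptive methods.** Wu, Ma and E (2018) use a mean-square criterion for SGD. Chemnitz and Engel (2024) prove that a Lyapunov exponent decides which regular minima SGD can reach. Cohen et al. (2024), Bai et al. (2025), and Fong and Yang (2026) study how adaptive preconditioners approach a stability edge and cause oscillations or spikes. Patzelt and Pawelzik (2011) describe self-tuning to criticality in adaptive control. Here the running mean makes a first moment decide almost-sure convergence.

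**Random recursions.** Power tails of affine recursions go back to Kesten (1973), and Gürbüzbalaban et al. (2021) applied them to SGD. Gabaix (1999) explains Zipf's law by multipliers of mean one. Our loop is a small perturbation of a triangular random matrix product. Derrida and Hilhorst (1983) and Genovese et al. (2017) study such products with positive entries, where cancellation cannot occur. The use of Deny's theorem on rescaled invariant measures follows Babillot et al. (1997).

## 6 Conclusion

On isotropic noiseless least-squares streams, the eigenvalue floor decides whether LN converges, and the boundary is first-moment stability. Below the critical floor, diagonal LN tunes itself to that boundary and produces Zipf-distributed updates. We leave open the case $f=f_*$, anisotropic keys, and Theorem 5 for full whitening with $d>1$.

## Appendix A. Preliminary Estimates

Divide $E,m$ by $k\gamma$ and $\Psi,f$ by $(k\gamma)^2$. This leaves $P_t$ unchanged, so we assume $k\gamma=1$. Constants $c,C$ are positive and deterministic. Asymptotic bounds in time hold almost surely and may hide random constants. Let $\mathcal F_t$ be the history through step $t$, and put

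$$S_t=nt\,m_t=S_{t-1}+E_{t-1}H_t\mathbf 1 .$$

About $\nu_t$ we use only that it is positive and that $\nu_t-nt$ is constant. Each row of diagonal LN is thus an instance of $d=1$, and it suffices to treat full whitening.

Let $a=e_1^\top H\mathbf 1$. Two symmetries recur.

- For a fixed row vector $x$, the pair $(\|x(I-\eta A)\|,\,xH\mathbf 1)$ has the law of $\|x\|(\rho_\eta,a)$.
- The map $H\mapsto-H$ preserves the law of $H$, fixes $A$, and negates $a$ and $b$.

**Lemma A.1 (Anti-concentration).** *Fix $\eta>0$ and write $\rho=\rho_\eta$. There are $C$ and $\tau\in(0,1]$ such that*

$$\Pr(|x\rho+wa-y|\le\delta)\le C\delta^\tau\quad\text{whenever }x^2+w^2=1,\ y\in\mathbb R,\ \delta>0 .$$

*In particular, $\rho$ and $a$ have no atoms, and $\mathbb E|\log\rho|<\infty$.*

*Proof.* Let zero, one, or all keys equal $e_1$, and let the others equal $e_2$. Then $\rho$ takes the values $1$, $|1-\eta/(1+\lambda)|$ and $|1-\eta n/(n+\lambda)|$. Since $n\ge2$, these are not all equal.

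As $\rho$ and $a$ are bounded, we may assume $\delta\le1$ and $|y|\le C$. The event then implies $|\phi|\le C\delta$, where $\phi=x^2\rho^2-(y-wa)^2$.

The function $\phi$ of the keys is not identically zero. Otherwise the sign symmetry would give $yw=0$. If $w=0$, then $\rho$ would be constant. If $y=0$, keys orthogonal to $e_1$ would give $x=0$, and then $a\equiv0$.

By analyticity, $\phi$ does not vanish identically on any product of hemispheres. In stereographic coordinates there, $\phi$ is a polynomial of bounded degree on a product of balls, divided by a fixed positive polynomial. The numerator's supremum is bounded below, by compactness in $(x,w,y)$. The keys have bounded density in these coordinates.

Now apply the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $Q$ of degree at most $D$ on a convex body in $\mathbb R^m$, the set $\{|Q|\le\delta\sup|Q|\}$ has relative volume at most $4m\delta^{1/D}$. ∎

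**Lemma A.2 (A priori bounds).** *The norms of $E_t$ and $S_t$ grow at most polynomially. Almost surely,*

$$\|m_t\|^2=O\big(t^{-2}\|\Psi_t\|\log t\big),\qquad \|\Psi_t\|=O(t),\tag{3}$$

$$\inf_t\lambda_{\min}(P_t)>0,\qquad \sum_{T<t\le2T}\|P_t-P_{t-1}\|=O(1).\tag{4}$$

*Proof.* Put $Z_t=V_t-m_t\mathbf 1^\top$ and $G_t=\Psi_t+S_tS_t^\top/(nt)$. The recursions give

$$Z_tZ_t^\top\preceq\Psi_t-\Psi_{t-1}\preceq2Z_tZ_t^\top,\qquad G_t-G_{t-1}=V_tV_t^\top.\tag{5}$$

Hence $\|P_tZ_t\|^2\le d\nu_t$ and $\|\Delta_t\|\le C\sqrt t$. This gives polynomial growth of $E_t$, $S_t$ and $G_t$.

**The mean.** We use the method of mixtures (de la Peña et al., 2004). The gradients are conditionally independent and symmetric, and $\cosh s\le e^{s^2/2}$. So $\exp(x^\top S_t-\frac12x^\top G_tx)$ is a supermartingale for each $x\in\mathbb R^d$. Integrating over $x$ shows that

$$(\det G_t)^{-1/2}\exp\big(\tfrac12S_t^\top G_t^{-1}S_t\big)$$

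is a positive supermartingale, hence almost surely bounded. Thus $S_t^\top G_t^{-1}S_t=O(\log t)$, which implies $\Psi_t\succeq G_t/2$ eventually. Therefore

$$m_t^\top\Psi_t^{-1}m_t=O(t^{-2}\log t).\tag{6}$$

This proves the first part of (3).

**The covariance.** Write $\Delta_t=-P_tZ_t\Gamma_tH_t^\top$, where $\Gamma_t=(H_t^\top H_t+\lambda I)^{-1}$ has spectrum in $[(n+\lambda)^{-1},\lambda^{-1}]$. Since $E_{t-1}H_t=Z_t+m_t\mathbf 1^\top$, Young's inequality gives

$$\|E_t\|^2-\|E_{t-1}\|^2\le-c\operatorname{tr}(P_tZ_tZ_t^\top)+C\operatorname{tr}(P_t^2Z_tZ_t^\top)+Cm_t^\top P_tm_t .$$

Let $B_t=\Psi_t+f\nu_tI$. It commutes with $P_t$, and $\nu_tB_t^{-1}\preceq P_t^2\preceq2\nu_tB_t^{-1}$. Divide the last display by $\sqrt{\nu_t}$ and sum. By summation by parts, the left side is bounded below. As in the analysis of AdaGrad (Duchi et al., 2011), use

$$\operatorname{tr}\big(B_t^{-1/2}(B_t-B_{t-1})\big)\ge\operatorname{tr}B_t^{1/2}-\operatorname{tr}B_{t-1}^{1/2},\qquad \operatorname{tr}\big(B_t^{-1}(B_t-B_{t-1})\big)\le\log\frac{\det B_t}{\det B_{t-1}} .$$

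Together with (5), these yield

$$\|B_T\|^{1/2}\le O(\sqrt T)+C\sum_{t\le T}\sqrt t\,\log\frac{\det B_t}{\det B_{t-1}}+C\sum_{t\le T}\|B_t\|^{1/2}m_t^\top\Psi_t^{-1}m_t .$$

The last sum is $o(\|B_T\|^{1/2})$, by (6) and Kronecker's lemma. Since $B_t\succeq ctI$, summation by parts bounds the middle sum by

$$C\sum_{s=1}^Ts^{-1/2}\log(C\|B_T\|/s)=O\big(\sqrt T\log(2+\|B_T\|/T)\big).$$

It follows that $\|B_T\|=O(T)$. This proves (3) and the first part of (4).

Finally, $\hat\Sigma_t-\hat\Sigma_{t-1}=(\Psi_t-\Psi_{t-1}-n\hat\Sigma_{t-1})/\nu_t$. The increments of $\Psi_t$ are positive semidefinite, so $\hat\Sigma_t$ has variation $O(1)$ on $(T,2T]$. The function $\max(s,f)^{-1/2}$ is Lipschitz, hence Lipschitz on symmetric matrices in the Frobenius norm. This proves (4). ∎

**Proof of Proposition 2.** The first bound follows from (3). The second follows from (3) and (5), which give $\|\Delta_t\|^2\le C\operatorname{tr}(\Psi_t-\Psi_{t-1})$ and $\operatorname{tr}\Psi_T=O(T)$. ∎

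## Appendix B. Proofs of the Main Results

### B.1 Proofs of Theorem 3(a) and Proposition 4

**Lemma B.1 (Contraction).** *Let $p>0$, and let $\mathcal I\subset(0,\infty)$ be a compact interval on which $M(\cdot,p)<1$. There are $c,\delta>0$ and adapted variables $\omega_t\ge0$ with $\mathbb E[\omega_t\mid\mathcal F_{t-1}]\le1-c$ and the following properties.*

*Call step $t$* free *if $\|m_t\|\le\delta\|E_{t-1}\|$. Almost surely on the event that the spectrum of $P_t$ eventually lies in $\mathcal I$:*

(i) *If $t$ is large, $t/2\le s\le t$, and steps $s+1,\dots,t$ are free, then*
$$\|E_t\|^p\le O(1)\,\omega_{s+1}\cdots\omega_t\,\|E_s\|^p .$$
*For $s=\lceil t/2\rceil$, the right side is exponentially small in $t$.*

(ii) *If $\|m_t\|\le t^{-\beta+o(1)}$, then $\sum_{T<t\le2T}\|E_t\|^p\le T^{1-p\beta+o(1)}$.*

*Proof.* Choose $c,\delta$ so that $M(\cdot,p)\le1-2c$ on the $\delta$-neighborhood of $\mathcal I$. For a symmetric matrix $Q$, choose an orthonormal eigenbasis $(u_i)$ and put $F_Q(E)=\sum_i\|u_i^\top E\|^p$. These functions are homogeneous, uniformly comparable to $\|E\|^p$, and equicontinuous on bounded sets. If the spectrum of $Q$ lies in the neighborhood, rotation invariance gives

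$$\mathbb E F_Q(E-QEA)\le(1-2c)F_Q(E).$$

Start with $Q_{t_0}=P_{t_0}$. Keep $Q_t=Q_{t-1}$ if $\|P_t-Q_{t-1}\|\le\delta$, and otherwise reset $Q_t=P_t$. If $E_{t-1}\ne0$ and $P_{t-1}$ has spectrum in $\mathcal I$, put

$$\omega_t=c+\frac{F_{Q_{t-1}}(E_{t-1}-Q_{t-1}E_{t-1}A_t)}{F_{Q_{t-1}}(E_{t-1})}.$$

Otherwise put $\omega_t=c$.

If $\delta$ is small enough, every late free step without a reset satisfies $F_{Q_t}(E_t)\le\omega_tF_{Q_{t-1}}(E_{t-1})$, by (2). A free step with a reset satisfies this up to a constant factor, since $\omega_t\ge c$. By (4), there are $O(1)$ resets in $[t/2,t]$. This proves the inequality in (i). Exponential smallness follows from Markov's inequality, Borel–Cantelli, and polynomial growth.

For (ii), put $\Lambda_s=\sum_{t\ge s}\omega_{s+1}\cdots\omega_t$. Then

$$\mathbb E[\Lambda_s\mid\mathcal F_s]\le1/c.\tag{7}$$

Markov's inequality along dyadic $T$ gives $\sum_{s\le T}\Lambda_s\le T^{1+o(1)}$. For each $t$, apply (i) from the last non-free step $s\in(\lceil t/2\rceil,t]$. At that step $\|E_s\|\le C\|m_s\|$. If there is no such step, $E_t$ is exponentially small. Up to an exponentially small term, the sum in (ii) is thus at most $O(1)\sum_{T/2<s\le2T}\Lambda_s\|m_s\|^p$. ∎

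**Proof of Theorem 3(a).** We prove the stronger statement that, almost surely,

$$\limsup_t\lambda_{\max}(P_t)<\eta_1\quad\Longrightarrow\quad\sum_t\|E_t\|^2<\infty.\tag{8}$$

By (4), on this event the spectrum eventually lies in a compact interval $\mathcal I\subset(0,\eta_1)$ with rational endpoints. Choose $p\in(1,2]$ with $M(\cdot,p)<1$ on $\mathcal I$. If $\|m_t\|\le t^{-\beta+o(1)}$, Lemma B.1 gives

$$\sum_{T<t\le2T}\|E_t\|^2\le T^{2(1/p-\beta)+o(1)}.$$

By (5), $\|\Psi_T\|\le C+C\sum_{t<T}\|E_t\|^2$. So (3) improves $\beta$ to $\min(1,\beta+1-1/p)$. Starting from $\beta=1/2$, finitely many repetitions give $\beta=1$. The last display is then summable over dyadic $T$, which proves (8).

If $f>f_*$, then $\bar\eta<\eta_1$, and (8) applies. If also $p>1$ and $M(\bar\eta,p)<1$, convexity gives $M(\cdot,p)<1$ on $(0,\bar\eta]$. Lemma B.1(ii) with $\beta=1$ gives the stated rate. ∎

**Proof of Proposition 4.** The covariance argument of Lemma A.2 applies with $m_t=0$, so (4) holds. Each $\eta\in(0,\bar\eta]$ satisfies $M(\eta,p)<1$ for all small $p>0$. By compactness, one $p$ works on any given interval $[\eta_-,\bar\eta]$ with $\eta_->0$. Every step is free, so Lemma B.1(i) gives the claim. ∎

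### B.2 Reinforcement Dominates Cancellation

Consider one row with a fixed step $\eta$ and no centering term. Its norm $R\ge0$ and its gradient sum $S\in\mathbb R$ move by

$$R'=\rho R,\qquad S'=S+aR,\qquad \rho=\rho_\eta .$$

Put $N=(R^2+S^2)^{1/2}$ and $r=R/N$. By the sign symmetry, the law of $(r',N'/N)$ depends only on $r$.

**Lemma B.2.** *Let $0<q<1$ and $\mathbb E\rho^q\ne1$. There are $g\in C[0,1]$ and $c>0$ such that $L(R,S)=\log N+r^qg(r)$ satisfies*

$$\mathbb E L(R',S')-L(R,S)\ge c\,r^q\qquad\text{for all }(R,S)\ne0 .$$

We use the following theorem of Deny (1960). Let $Y$ be a real random variable without atoms. Every continuous $\varphi\ge0$ on $\mathbb R$ with $\varphi(x)=\mathbb E\varphi(x+Y)$ is a nonnegative combination of the functions $e^{\kappa x}$ with $\mathbb Ee^{\kappa Y}=1$. There are at most two such real $\kappa$, and one of them is $0$.

*Proof.* **Step 1: duality.** For $r>0$, define

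$$D(r)=r^{-q}\,\mathbb E\log(N'/N),\qquad \mathcal Tg(r)=\mathbb E[(r'/r)^qg(r')].$$

We have $\rho r\le N'/N\le C$, and $N'/N=1+O(r)$ as $r\to0$. The ratio $r'/r$ is bounded. By dominated convergence, $D$ and $\mathcal Tg$ extend continuously to $[0,1]$, with $D(0)=0$ and $\mathcal Tg(0)=g(0)\,\mathbb E\rho^q$.

We need $g$ with $D+\mathcal Tg-g>0$ on $[0,1]$. Suppose there is none. By Hahn–Banach, separate the affine space of these functions from the open cone of positive functions. This gives a probability measure $\pi_0$ with

$$\pi_0\mathcal T=\pi_0,\qquad \chi:=\int D\,d\pi_0\le0 .$$

Since $r>0$ implies $r'>0$ almost surely, $\pi_0\{0\}=\pi_0\{0\}\,\mathbb E\rho^q$. Hence $\pi_0\{0\}=0$.

Transfer $r^{-q}\pi_0$ symmetrically to the coordinate $y=S/R$, in which $r=(1+y^2)^{-1/2}$. We obtain a symmetric measure $\pi$ on $\mathbb R$ that is invariant under the chain $y\mapsto(y+a)/\rho$ and satisfies

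$$\int(1+y^2)^{-q/2}d\pi=1,\qquad \chi=\int\mathbb E\log\frac{|y+a-i\rho|}{|y-i|}\,d\pi .$$

**Step 2: the logarithmic potential.** On the open upper half-plane, define the harmonic function

$$U(z)=\int\log\frac{|y-z|}{|y-i|}\,d\pi(y)=\frac12\int\log\frac{|y^2-z^2|}{1+y^2}\,d\pi(y).$$

The first integrand is $O(1/|y|)$, so it is integrable. Applying invariance to it gives $U(z)=\mathbb EU(\rho z-a)-\mathbb EU(\rho i-a)$. Fubini's theorem applies because $\mathbb E|\log\rho|<\infty$. The last expectation is $\chi$, so

$$\mathbb EU(\rho z-a)=U(z)+\chi.\tag{9}$$

Put $\psi(s)=\frac12\int\log\big(1+s^2/(1+y^2)\big)d\pi$. This function increases to infinity and satisfies

$$\psi(s)\le Cs^q,\qquad \psi(xs)\le x^2\psi(s)\ \ (x\ge1),\qquad U(z)\le\psi(|z|).$$

For $s\ge1$, we also have $U(is)=\psi(\sqrt{s^2-1})$ and $\int\min(1,s^2/y^2)\,d\pi\le C\psi(s)$.

**Step 3: a lower bound.** Let $s=\max(1,|z|)$ and $z'=\rho z-a$, so that $|z'|\le C_0s$. Apply Lemma A.1 to the real or the imaginary part of $z'$. It gives $\Pr(|y-z'|\le\epsilon s)\le C\epsilon^\tau$ for all real $y$. For $\delta>0$, it follows that

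$$\mathbb E\log\frac{|y-z'-i\delta s|}{|y-z'|}\le\mathbb E\log\Big(1+\frac{\delta s}{|y-z'|}\Big)\le C\delta^{\tau/2}.$$

For $|y|>2C_0s$, expanding the squared modulus bounds the left side by $C(\delta+\delta^2)s^2/y^2$. Integrate against $\pi$, and use (9) with $\chi\le0$:

$$U(z)\ge\mathbb EU(z'+i\delta s)-C(\delta^{\tau/2}+\delta^2)\psi(s).\tag{10}$$

The second formula for $U$ shows that $U(w)\ge0$ whenever $\operatorname{Re}(-w^2)\ge1$. This holds at $w=z'+i\delta s$ when $\delta=C_0+1$. Hence

$$|U(z)|\le C\psi(\max(1,|z|)).\tag{11}$$

Let $z_j=\rho_jz_{j-1}-a_j$, with independent copies $(\rho_j,a_j)$. By (9), $\mathbb EU(z_j)=U(z_0)+j\chi$.

**Step 4: the case $\mathbb E\rho^q<1$.** Here $\mathbb E|z_j|^q\le\mathbb E\rho^q\,\mathbb E|z_{j-1}|^q+C$. By (11), $\limsup_j\mathbb E|U(z_j)|$ has a bound independent of $z_0$. So $\chi=0$ and $U$ is bounded. This contradicts $U(is)\to\infty$.

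**Step 5: the case $\mathbb E\rho^q>1$.** We first show that $U(z)\to\infty$ as $|z|\to\infty$. Take points $s_j\zeta_j$ in the half-plane with $s_j\to\infty$ and $|\zeta_j|=1$. By (11), the harmonic functions $U(s_jz)/\psi(s_j)$ are bounded in absolute value by $C\max(1,|z|)^2$. Along a subsequence they converge locally uniformly to a harmonic function $U_\infty$, and $\zeta_j\to\zeta$.

The limit is symmetric about the imaginary axis. By (9) and dominated convergence, $\mathbb EU_\infty(\rho z)=U_\infty(z)$. On the imaginary axis it is nonnegative and nondecreasing, with $U_\infty(i)=1$. Deny's theorem with $Y=\log\rho$ gives

$$U_\infty(is)=1-w+ws^\kappa,\qquad 0\le w\le1,\quad \mathbb E\rho^\kappa=1,\quad 0\le\kappa<q .$$

Monotonicity excludes a negative exponent. Convexity of $p\mapsto\mathbb E\rho^p$ excludes $\kappa\ge q$.

By the reflection principle, a symmetric harmonic function is determined by its values on the axis. Thus

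$$U_\infty(z)=1-w+w\operatorname{Re}(-iz)^\kappa\ \ge\ 1-w+w|z|^\kappa\cos(\pi\kappa/2).$$

Now apply (10), using $|\rho\zeta+i\delta|\ge\rho$. Along the subsequence,

$$\liminf_j\frac{U(s_j\zeta_j)}{\psi(s_j)}\ge\mathbb EU_\infty(\rho\zeta+i\delta)-C(\delta^{\tau/2}+\delta^2)\ge\cos(\pi q/2)-C(\delta^{\tau/2}+\delta^2).$$

Since $q<1$, this is positive for small $\delta$. The sequence was arbitrary, so $U(z)\to\infty$.

Together with (11), this shows that $U$ is bounded below. As $\chi\le0$, the process $U(z_j)$ is a supermartingale bounded below. It is therefore almost surely bounded, and so is $(z_j)$.

On the other hand, fix $K>0$. Flipping the sign of $a_1$ preserves the law of the chain and moves $z_j$ by $2|a_1|\rho_2\cdots\rho_j$. Since $\Pr(\rho>1)>0$, for some $j$ this exceeds $2K$ with positive probability. Hence $\Pr(|z_j|>K)$ is bounded below uniformly in $z_0$. By the Markov property, the chain almost surely leaves every disc. This contradiction completes the proof. ∎

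### B.3 Proof of Theorem 3(b)

Here $\bar\eta>\eta_1$. If $\limsup\lambda_{\max}(P_t)<\eta_1$, then (8) makes $\Psi_t$ bounded. Hence $P_t=\bar\eta I$ eventually, which is a contradiction. This proves the left inequality of the theorem.

For the right inequality, we extend Lemma B.2 to the full dynamics. For a nonzero state $X=(E,S)$, put $N=(\|E\|^2+\|S\|^2)^{1/2}$ and $r=\|E\|/N$. Define

$$\Theta_{P,\theta}(E,S)=(E-PEA+\theta PS'b^\top,\ S'),\qquad S'=S+EH\mathbf 1 .$$

Step $t$ applies this map with $P=P_t$ and $\theta=1/(nt)$. For $0<s<1$,

$$\mathbb E\|S'\|^{-s}\le C_sN^{-s}.\tag{12}$$

Indeed, if $r\le1/(4n)$, then $\|S'\|\ge N/2$. Otherwise, the component of $S'$ along a top left singular vector of $E$ has density at most $C/N$, because $k\ge3$. In particular, the state almost surely never vanishes.

Fix $\eta'\in(\eta_1,\bar\eta)$, and let $\mathcal P_+=\{P:\eta'I\preceq P\preceq\bar\eta I\}$.

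**Lemma B.3.** *There are $0<q_1<q_0<1$ with the following property. For each $0\prec P\preceq\bar\eta I$, there are $c,C,\delta>0$ and a function $L_P$ such that $L_P-\log N$ is bounded. If $0\le\theta\le\delta$ and $P'$ is any function of the batch with $\|P'-P\|\le\delta$, then $\xi=L_P(\Theta_{P',\theta}X)-L_P(X)$ satisfies $\mathbb E\xi^2\le C$ and*

$$\mathbb E\xi\ge c\,\mathbb E\xi^2+c\,\theta^{q_1}\mathbb 1\{P\in\mathcal P_+\}-C\theta^{q_0}.\tag{13}$$

*Proof.* **The exponents.** Let $\eta\in[\eta',\bar\eta]$, let $x$ be a row vector, and let $\sigma\in\mathbb R$, with $(x,\sigma)\ne0$. Averaging over $\pm H$ gives

$$\mathbb E\|x(I-\eta A)+\eta\sigma b^\top\|\ge\max\big(M(\eta,1)\|x\|,\ \eta|\sigma|\,\mathbb E\|b\|\big)>\|x\| .$$

By compactness, continuity and homogeneity, there is $q_1\in(0,1)$ such that, uniformly in these parameters,

$$\mathbb E\|x(I-\eta A)+\eta\sigma b^\top\|^{q_1}\ge\|x\|^{q_1}+c(\|x\|+|\sigma|)^{q_1}.\tag{14}$$

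Put $q_0=(1+q_1)/2$.

**Combining rows.** Let $(u_i)$ be an orthonormal eigenbasis of $P$. For each eigenvalue $\eta$, the equation $M(\eta,q)=1$ has at most one positive root. Choose $q\in(q_0,1)$ avoiding these roots. Let $L_i$ be the function of Lemma B.2 for the $i$th eigenvalue. Put $K_i=e^{qL_i}$, with $K_i(0,0)=0$, and

$$K(E,S)=\sum_iK_i(\|u_i^\top E\|,u_i^\top S),\qquad L=q^{-1}\log K .$$

Then $K$ is comparable to $N^q$. By homogeneity, assume $N=1$.

Under $\hat X=\Theta_{P,0}X$, each row follows the chain of Lemma B.2. By concavity of the logarithm, $L(\hat X)-L(X)$ is at least the average of the row increments with weights $K_i/K$. Therefore

$$\mathbb EL(\hat X)-L(X)\ge c\sum_i\|u_i^\top E\|^q\ge c\,r^q .$$

**Perturbation.** We can write $K_i(R,S)=|S|^q+R^q\tilde g_i\big(R/\sqrt{R^2+S^2}\big)$ with $\tilde g_i\in C[0,1]$. Treating small and large relative changes of $R$ separately gives, for every $\epsilon>0$,

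$$|K(E+Y,S)-K(E,S)|\le\epsilon\|E\|^q+C_\epsilon\|Y\|^q .$$

The states $\hat X$ and $X'=\Theta_{P',\theta}X$ share the component $S'$. Their first components differ by at most $C(\delta r+\theta)$, and that of $\hat X$ has norm at most $Cr$. Both values of $K$ are at least $c\|S'\|^q$. By (12),

$$\mathbb E|L(X')-L(\hat X)|\le C\epsilon r^q+C_\epsilon(\delta r+\theta)^q .$$

Choosing first $\epsilon$ and then $\delta$ small gives

$$\mathbb EL(X')-L(X)\ge c\,r^q-C\theta^q.\tag{15}$$

For small $r$ and $\theta$, the formula for $K_i$ bounds $|L(X')-L(X)|$ by $C(r^q+\theta^q)$. For all $r$, this increment is at most $C+\big|\log\|S'\|\big|$ in absolute value. By (12), its second moment is thus at most $C(r^q+\theta^q)$. For $P\notin\mathcal P_+$, the choice $L_P=L$ now satisfies (13).

**The gain on $\mathcal P_+$.** Consider the bounded function $J=N^{-q_1}\sum_i\|u_i^\top E\|^{q_1}$. The first component of $X'$ is within $C\delta(r+\theta)$ of $E-PEA+\theta PSb^\top$, and $|N'-1|\le C(r+\theta)$. Summing (14) over the rows gives

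$$\mathbb EJ(X')-J(X)\ge c(r+\theta)^{q_1}$$

when $r\le r_0$ and $r_0,\delta$ are small. Since $J$ is bounded, the same inequality holds for all $r$ after subtracting $Cr^q$ from the right side. Also $|J(X')-J(X)|\le C(r+\theta)^{q_1}$.

By (15), for small $\epsilon$ the function $L_P=L+\epsilon J$ has expected increment at least $c(r+\theta)^{q_1}-C\theta^q$. The increment has second moment at most $C(r+\theta)^{q_1}$. This proves (13). ∎

**Completing the proof.** By (4), it suffices to work on the event that every $P_t$ lies in $\mathcal P=\{\eta_-I\preceq P\preceq\bar\eta I\}$, for a fixed rational $\eta_->0$. We stop the construction below if $P_t$ leaves $\mathcal P$.

Let $\delta_P$ be the radius in Lemma B.3. For $P\notin\mathcal P_+$, shrink it so that the closed ball misses $\mathcal P_+$. Cover $\mathcal P$ by finitely many balls of radii $\delta_P/2$. Start at a time when $1/(nt)$ is below all these radii.

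Maintain a center $Q$ of the cover, chosen within $\delta_Q/2$ of the current $P_t$. Switch to a new center, chosen in the same way, when $\|P_t-Q\|>\delta_Q$. By (4), there are $O(\log T)$ switches up to time $T$.

Let $\xi_t$ be the increment of Lemma B.3 for the center in use before step $t$. Take $P'=P_t$ if there is no switch, and $P'=Q$ otherwise. The increments telescope between switches.

At a switch, the true and the substituted states both have norm between $\|S_t\|$ and $CN_{t-1}$. By (12) and Borel–Cantelli, $\log(N_{t-1}/\|S_t\|)\le O(\log t)$. Each switch thus contributes an error $O(\log t)$. Since $N_T$ grows at most polynomially,

$$\sum_{t\le T}\xi_t\le O(\log^2T).$$

The strong law for square-integrable martingales gives

$$\sum_{t\le T}\xi_t=\sum_{t\le T}\mathbb E[\xi_t\mid\mathcal F_{t-1}]+o\Big(\sum_{t\le T}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\Big)+O(1).$$

If $P_{t-1}\in\mathcal P_+$, then the center in use belongs to $\mathcal P_+$. So (13) yields

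$$\sum_{t\le T}t^{-q_1}\mathbb 1\{P_{t-1}\in\mathcal P_+\}=O(T^{1-q_0}).$$

As $q_0>q_1$, only $o(T)$ of the first $T$ steps have $P_t\in\mathcal P_+$.

Monotonicity of $\Psi_t$ gives $\lambda_{\min}(P_t)\ge\sqrt{\nu_t/\nu_T}\,\lambda_{\min}(P_T)$ for $t\le T$. If $\limsup\lambda_{\min}(P_T)>\eta'$, then for infinitely many $T$ a fixed positive fraction of the first $T$ steps would lie in $\mathcal P_+$. This is impossible. Letting $\eta'\downarrow\eta_1$ along a sequence gives $\limsup\lambda_{\min}(P_t)\le\eta_1$, which is the right inequality of the theorem.

Finally, $\bar\ell_T=\operatorname{tr}(G_T-G_{t_0})/(2nT)$ and $G_T\succeq\Psi_T$. This gives the bound on the average loss. ∎

### B.4 Proof of Theorem 5

It suffices to treat $d=1$, since the norm of a matrix is comparable to its largest row norm. Part (a) is then Theorem 3(b).

**Upper bound.** Fix a rational $p\in(0,1)$. Strict Jensen gives $M(\cdot,p)<1$ on $(0,\eta_1]$, and by continuity slightly beyond. Part (a) and (4) allow us to apply Lemma B.1 with $\beta=1/2$. This gives $\sum_{t\le T}\|E_t\|^p\le T^{1-p/2+o(1)}$. Letting $p\uparrow1$, we obtain

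$$\sum_{t\le T}\|E_t\|\le T^{1/2+o(1)}.\tag{16}$$

Since $\|\Delta_t\|\le\|E_t\|+\|E_{t-1}\|$, both upper bounds in (b) follow.

**Lower bound for $E_t$.** By monotonicity, it suffices to treat rational $\alpha$ and dyadic $T$. Put

$$T_0=\lceil T/\log T\rceil,\qquad \mathcal X=\{t\in[T_0/2,T):\|E_t\|>T^\alpha\}.$$

By part (a) and (3), $\Psi_T-\Psi_{T_0}\ge cT$ for large $T$. By (5) and the bound on $m_t$, this forces $\sum_{T_0\le t<T}\|E_t\|^2\ge cT$. By (16), times outside $\mathcal X$ contribute at most $T^{\alpha+1/2+o(1)}=o(T)$. Hence

$$\sum_{t\in\mathcal X,\ t\ge T_0}\|E_t\|^p\ge c\,T^{p/2}.$$

Throughout the window, $\|m_t\|=o(T^\alpha)$. So every step that follows a time in $\mathcal X$ is free.

Take $t\in\mathcal X$ with $t\ge T_0$, and let $s$ begin the run of consecutive elements of $\mathcal X$ that contains $t$. Then $s>\lceil t/2\rceil$, since otherwise Lemma B.1(i) would make $E_t$ exponentially small. Thus $\|E_{s-1}\|\le T^\alpha$ and $\|E_s\|\le CT^\alpha$. Summing Lemma B.1(i) over these $t$ gives

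$$T^{p(1/2-\alpha)}\le O(1)\sum_{s\in\mathcal X}\Lambda_s.\tag{17}$$

Fix a small $\epsilon>0$ and put $j_T=\lceil T^{p(1/2-\alpha)-\epsilon}\rceil$. The successive elements of $\mathcal X$ are stopping times. By (7), the sum of $\Lambda_s$ over the first $\min(j_T,|\mathcal X|)$ of them has mean at most $Cj_T$. By Markov's inequality and Borel–Cantelli, this sum is at most $j_TT^{\epsilon/2}$ for all large dyadic $T$. Hence (17) forces $|\mathcal X|>j_T$. Letting $p\uparrow1$ and $\epsilon\downarrow0$ proves the lower bound for $E_t$.

**Lower bound for $\Delta_t$.** Given $\mathcal F_s$, the ratio $\|E_sA_{s+1}\|/\|E_s\|$ has the law of $\|e_1^\top A\|$, which is almost surely positive. It therefore exceeds some fixed $c>0$ with probability at least $1/2$. By Hoeffding's inequality and Borel–Cantelli, this happens at a quarter or more of the first $j_T$ elements of $\mathcal X$, for all large dyadic $T$. At these times, (2) gives

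$$\|\Delta_{s+1}\|\ge\big(\inf_tP_t\big)\,(c-o(1))\,T^\alpha .$$

The infimum is positive by (4). Applying this with a slightly larger $\alpha$ absorbs the constant and completes the proof. ∎
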